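# HOW MANY BANDWIDTH ESTIMATORS CONTROL A NEAREST NEIGHBOR DENSITY ESTIMATOR?

Claude

*Autonomous unpublished manuscript*

Let $f$ be a uniformly continuous density on $R^p$, estimated with the uniform kernel on a ball. Moore and Yackel showed that, for every sample, the nearest neighbor estimator has uniform error $O(\eta)$ once about $1/\eta$ bandwidth estimators have uniform error at most $\eta$. We find the cost of using fewer, for small $\eta$ and large samples. When $p\ge2$, two suitable bandwidths give error $O(\eta^{2/(p+1)})$, and no fixed finite set of bandwidth multiples gives a smaller order. When $p=1$, the best order for $M\ge2$ bandwidths is $\eta^{1-1/M}$. When $p\ge2$ and the multiples are bounded below, order $1/\eta$ of them are necessary for error $O(\eta)$. Finally, let the number of neighbors grow like $n^\alpha$, $0<\alpha<1$. Then uniform consistency for a single bandwidth sequence implies uniform consistency of the nearest neighbor estimator, for arbitrarily dependent observations, if and only if $p\le2$.

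*AMS subject classifications.* 62G07, 62G20, 42B10, 11K38.

*Key words and phrases.* Nearest neighbor estimators, bandwidth estimators, uniform consistency, two-radius theorem, discrepancy.

## 1. Introduction

Let $f$ be a uniformly continuous density on $R^p$ with maximum $F$, and let $X_1,\dots,X_n$ be points of $R^p$, called a sample. Nothing is assumed about their distribution unless stated. Let $\{k(n)\}$ be positive integers with
$$k(n)\to\infty\quad\text{and}\quad k(n)/n\to0. \tag{1.1}$$
Write $B(z,s)$ for the closed Euclidean ball, $v$ for the volume of $B(0,1)$, and define $r(n)$ by $k(n)=nvr(n)^p$. The uniform kernel *bandwidth estimator* with *multiplier* $c>0$ is
$$\hat g(n,c,z)=\frac{\#\{i\le n: X_i\in B(z,cr(n))\}}{c^pk(n)}.$$
If $R(k,z)$ is the distance from $z$ to the $k(n)$th nearest sample point, the *nearest neighbor estimator* of Loftsgaarden and Quesenberry (1965) is $g_n(z)=k(n)/(nvR(k,z)^p)$. Denote the uniform errors by
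$$\hat E_n(c)=\sup_z|\hat g(n,c,z)-f(z)|,\qquad E_n=\sup_z|g_n(z)-f(z)|.$$

For independent observations with density $f$, both estimators can be studied directly; see Devroye and Wagner (1977) and Einmahl and Mason (2005). The comparison theorem of Moore and Yackel (1977) holds sample by sample, and so applies under any dependence. It rests on the relation
$$g_n(z)\ge c^{-p}\quad\text{if and only if}\quad \hat g(n,c,z)\ge c^{-p}. \tag{1.2}$$
For $0<\eta\le1$, their Theorem 3.1(a) supplies $M=O(1/\eta)$ multipliers, bounded below in terms of $F$, such that
$$\max_{i\le M}\hat E_n(c_i)\le\eta \tag{1.3}$$
implies $E_n\le3\eta$. Since $M$ is unbounded as $\eta\to0$, their transfer of consistency assumes consistency for every constant multiple of the bandwidth.

This paper asks how many multipliers are needed. For $M\ge2$ put
$$\gamma=1-1/M\quad\text{if }p=1,\qquad \gamma=2/(p+1)\quad\text{if }p\ge2.$$

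**Theorem 1.1.** *Let $M\ge2$.*

(a) *There are $c_1,\dots,c_M$, depending only on $p$ and $M$, and $C=C(p,M,F)$ with the following property. For every sufficiently small $\eta$ and all $n\ge n_0(\eta,f,\{k(n)\})$, every sample satisfying* (1.3) *has $E_n\le C\eta^\gamma$.*

(b) *For any $c_1,\dots,c_M$ there is $b>0$ such that, for every sufficiently small $\eta$ and all large $n$, some sample satisfying* (1.3) *has $E_n\ge b\eta^\gamma$.*

Thus for $p\ge2$, two multipliers do as well as any fixed number. The next result lets the multipliers and their number depend on $\eta$.

**Theorem 1.2.** *Let $p\ge2$ and $c_0>0$. There is $b=b(p,F,c_0)>0$ such that for any $M\ge1$, any $c_1,\dots,c_M\ge c_0$, any $0<\eta\le1$ and all large $n$, some sample satisfying* (1.3) *has*
$$E_n\ge b\,\eta^{2/(p+1)}M^{-(p-1)/(p+1)}.$$

With multipliers bounded below, the conclusion $E_n=O(\eta)$ therefore requires $M$ of order $1/\eta$. This is the number Moore and Yackel use. The bound of Theorem 1.2 is attained in order for fixed $M\ge2$ and for $M$ a large multiple of $1/\eta$. We do not determine the exact order in between.

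One multiplier gives no comparison at a single sample size, as noted in Section 4. If the samples are initial segments of one sequence, however, the answer depends on the dimension.

**Theorem 1.3.** *Let $k(n)\sim An^\alpha$ with $A>0$ and $0<\alpha<1$, and fix $c>0$.*

(a) *Let $p\le2$, and let $X_1,X_2,\dots$ have any joint distribution. If $\hat E_n(c)\to0$ in probability or with probability 1, then $E_n\to0$ in the same sense.*

(b) *Let $p\ge3$. There are a point $z_0$ and dependent $X_1,X_2,\dots$, each with density $f$, such that with probability 1, $\hat E_n(c)\to0$ while $g_n(z_0)$ tends to a limit other than $f(z_0)$.*

The closest earlier work outside statistics is the two-radius theorem of Zalcman (1972) and Brown, Schreiber and Taylor (1973). It says that integrals over all balls of two radii determine a function, unless the ratio of the radii is a ratio of zeros of the Bessel function $J_{p/2}$. Linear inversion formulas go back to Berenstein and Yger (1983). Theorem 3.1 below is a stability inequality for positive measures, and its sharp exponent appears to be new.

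The use of commensurable radii to keep Bessel zeros apart comes from discrepancy theory; see Montgomery (1994) and Brandolini, Gariboldi and Gigante (2022). That device fails when $p\equiv1\pmod4$, an exception known from Parnovski and Sobolev (2001). The main step of this paper recovers the exponent $2/(p+1)$ for $p=5,9,\dots$ by a nonlinear argument. Positivity is a strong constraint on small spheres, and we transport that constraint to spheres of every radius.

Section 2 collects Fourier estimates. Section 3 proves the inequality for measures. Theorems 1.1 and 1.2 are proved in Section 4, and Theorem 1.3 in Section 5.

## 2. Fourier estimates for uniform kernels

Put $m=(p-1)/2$ and $\rho=|\xi|$, and let $\chi_s$ be the indicator of $B(0,s)$. The letters $C$ and $b$ denote positive constants which may change from line to line. A *symbol of order $l$* is a smooth function on $(0,\infty)$ with $|a^{(i)}(x)|\le C_ix^{l-i}$ for all $i\ge0$.

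We use the following standard consequences of the Hankel and McMahon expansions (Watson (1944), Chapters 7 and 15). With $h(x)=(\pi x/2)^{1/2}J_{p/2}(x)$ and a constant $a_0>0$,
$$\hat\chi_s(\xi)=a_0s^m\rho^{-m-1}h(s\rho),\qquad h(x)=\sin(x-m\pi/2)+\sum_\pm e^{\pm ix}a_\pm(x), \tag{2.1}$$
where $a_\pm$ are symbols both of order $0$ and of order $-1$. The positive zeros of $h$ are simple, exceed 1, and form a uniformly separated set $Z$. For $x\ge1/2$ we have $|h(x)|\ge b\operatorname{dist}(x,Z)$. The $l$th zero $x$ satisfies
$$x=(l+m/2)\pi-(p^2-1)/(8x)+O(x^{-3}). \tag{2.2}$$

Let $\Omega(|x|)$ be the mean of $e^{ix\cdot\xi}$ over $|\xi|=1$. Then $(1+s)^m\Omega(s)$ is a sum of $e^{\pm is}$ times symbols of order 0. As $s\to\infty$, with $a_1>0$,
$$\Omega(s)=a_1s^{-m}\{\cos(s-m\pi/2)+O(1/s)\},\qquad \Omega'(s)=O(s^{-m}). \tag{2.3}$$

Let $\|\mu\|_A$ be the $L^1$ norm of the inverse Fourier transform of $\mu$. This norm is submultiplicative. The Cauchy–Schwarz inequality and Plancherel's theorem give, for every $\Lambda>0$,
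$$\|\mu\|_A\le C\Lambda^{p/2}\max_{l\le p}\Lambda^{-l}\|\nabla^l\mu\|_2. \tag{2.4}$$

Fix a smooth nonincreasing $\psi_0$, equal to 1 on $[0,1/2]$ and 0 on $[1,\infty)$, and put $\psi(\rho)=\psi_0(\rho/2)-\psi_0(\rho)$. Then
$$\psi_0(\rho)+\sum_{\lambda=1,2,4,\dots}\psi(\rho/\lambda)=1.$$
Since $\hat\chi_1$ has no zero for $\rho\le1$, we have $\|\psi_0/\hat\chi_1\|_A<\infty$.

The next lemma is the usual estimate for the wave kernel; compare Peral (1980).

**Lemma 2.1.** *Let $a$ be smooth and supported in $[1/2,2]$, and let $\hat w(\xi)=a(\rho/\lambda)e^{i\tau\rho}$ with $\lambda>0$ and $\tau$ real. Then*
$$\|w\|_1\le C(1+\lambda|\tau|)^m,\qquad \|w\|_\infty\le C\lambda^p(1+\lambda|\tau|)^{-m},$$
*where $C$ depends only on $p$ and on bounds for $a$ and its first $p+1$ derivatives.*

**Proof.** By scaling take $\lambda=1$. Then $w(x)$ is a constant times $\int a(\rho)e^{i\tau\rho}\Omega(\rho|x|)\rho^{p-1}d\rho$. Integration by parts gives
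$$|w(x)|\le C(1+|x|)^{-m}\bigl(1+\bigl||x|-|\tau|\bigr|\bigr)^{-p-1},$$
and both bounds follow. ∎

## 3. Comparison results for measures

In this section constants depend only on $p$, $M$ and the radii chosen.

**Theorem 3.1.** *For $M\ge2$ there are $c_1,\dots,c_M$ in $[1,2)$ and $C,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$ and $\varepsilon=\eta^\gamma$. If a signed Radon measure $\sigma$ satisfies*
$$\sigma+dx\ge0,\qquad |\sigma(B(z,c_i))|\le\eta\quad\text{for all }z\text{ and }i, \tag{3.1}$$
*then*
$$|\sigma(B(z,R))|\le C\varepsilon(1+R)^p\quad\text{for all }z\text{ and }0<R\le\varepsilon^{-1/p}. \tag{3.2}$$
*When $p\ge2$, only two radii $c_1=1$ and $c_2=\theta$ are used.*

We begin with two reductions. Let $\Phi_\delta(x)=\delta^{-p}\Phi(x/\delta)$, where $\Phi$ is a smooth density on $B(0,1)$. Positivity of $\sigma+dx$ gives, for $\delta\le1$,
$$|\sigma(B(z,R))|\le\max_\pm|(\sigma*\Phi_\delta)(B(z,R\pm\delta))|+C\delta(1+R)^{p-1}, \tag{3.3}$$
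where balls of negative radius are empty. The measure $\sigma*\Phi_\delta$ again satisfies (3.1). Letting $\delta\to0$, it suffices to prove (3.2) for $R\le2\varepsilon^{-1/p}$ when $\sigma$ has a smooth bounded density. We assume this from now on. For integrable $g$,
$$\hat g=\sum_i\mu_i\hat\chi_{c_i}\quad\text{implies}\quad\|g*\sigma\|_\infty\le\eta\sum_i\|\mu_i\|_A. \tag{3.4}$$
When $p\ge2$, write $h_1(\rho)=h(\rho)$ and $h_2(\rho)=h(\theta\rho)$.

Two lemmas are needed for $p=5,9,\dots$, where $m\ge2$ is an even integer. Put $\kappa=1/100$. Almost every $\theta$ in $(1,2)$ has these properties:

(i) $\operatorname{dist}(\theta x,Z)\ge bx^{-1-\kappa}$ for all $x\in Z$;

(ii) every arc of length $x\le1$ on the circle of length 2 contains one of the first $Cx^{-1-\kappa}$ multiples of $2\theta$.

For (i), the set of $\theta$ with $\operatorname{dist}(\theta x,Z)<x^{-1-\kappa}$ has measure $O(x^{-1-\kappa})$. Apply the Borel–Cantelli lemma and discard the countably many ratios of zeros.

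For (ii), the same argument shows that for almost every $\theta$, the number $q\theta$ is at least $bq^{-1-\kappa}$ from the integers for all $q\ge1$. Some continued fraction denominator $q$ of $\theta$ then lies between $10/x$ and $Cx^{-1-\kappa}$, and the first $q$ multiples of $2\theta$ meet every arc longer than $6/q$.

In both lemmas $p=5,9,\dots$, the number $\theta$ satisfies (i) and (ii), and
$$D(s)=\sigma(B(0,s)),\qquad W(s)=s^{-m}D(s).$$

**Lemma 3.1.** *Let $0<\delta\le\min(R,1)$. Let $u$ be smooth, supported in $[R/2,3R/2]$, and satisfy $\|u^{(l)}\|_1\le C_l\delta^{-l}$ for all $l\ge0$. Then, with $\beta=p+\frac12+\kappa(p+1)/2$,*
$$\Bigl|\int W(s)u(s)\,ds\Bigr|\le C\eta\delta^{-\beta}(1+R)^{m+1}.$$

**Proof.** The integral is $(g*\sigma)(0)$, where $g=\int s^{-m}\chi_su(s)\,ds$. By (2.1),
$$\hat g=a_0\rho^{-m-1}\Gamma(\rho),\qquad\Gamma(\rho)=\int h(s\rho)u(s)\,ds.$$
Integration by parts in $s$ gives $|\Gamma^{(l)}(\rho)|\le C_{l,N}(1+R)^l(1+\delta\rho)^{-N}$ for $\rho\ge1/2$ and all $l,N$.

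Let $S=(h_1^2+h_2^2)^{1/2}$. For $\rho\ge1/2$, property (i) gives
$$S\ge b\{\operatorname{dist}(\rho,Z)+\operatorname{dist}(\theta\rho,Z)\}\ge b'\{\operatorname{dist}(\rho,Z)+\rho^{-1-\kappa}\}.$$
Hence the integral of $S^{-2}$ over the annulus $\lambda/2\le|\xi|\le2\lambda$ is at most $C\lambda^{p+1+\kappa}$.

Now $\psi(\rho/\lambda)\hat g=\sum_i\mu_i\hat\chi_{c_i}$, where $\mu_i=c_i^{-m}\psi(\rho/\lambda)\Gamma h_i/S^2$. Derivatives of order $l$ of $h_i/S^2$ are $O(S^{-1-l})$. With $\Lambda=(1+R)\lambda^{1+\kappa}$ it follows that
$$|\nabla^l\mu_i|\le C\Lambda^lS^{-1}(1+\delta\lambda)^{-N}.$$
By (2.4), $\|\mu_i\|_A\le C(1+R)^{p/2}\lambda^\beta(1+\delta\lambda)^{-N}$. For the remaining frequencies,
$$\|\psi_0\hat g/\hat\chi_1\|_A\le C\|g\|_1\le CR^{m+1}.$$
Take $N>\beta$, sum over $\lambda$, and apply (3.4). ∎

The second lemma says that $W'$ is nearly periodic with periods 2 and $2\theta$.

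**Lemma 3.2.** *Let $r\in\{1,\theta\}$, and let $H(t)$ be the mean of $\sigma(B(z,r))$ over $|z|=t$, so that $|H|\le\eta$. For $s>0$ and a constant $a_r'$,*
$$W'(s+2r)-W'(s)=a_r'(s+r)^mH^{(m+1)}(s+r)+Q(s),$$
*where $|Q(s)|\le C(1+1/s)\max_{[s,s+2r]}|W|$.*

**Proof.** Let $t>r$ and $|s-t|\le r$. If $|z|=t$, the fraction of the sphere $|x|=s$ lying in $B(z,r)$ is
$$\Theta(t,s)=\text{const}\int_0^y\{x(2-x)\}^{m-1}dx,\qquad y=\frac{r^2-(t-s)^2}{2ts}.$$
This is a polynomial in $y$ whose lowest term has degree $m$.

Every partial derivative of $\Theta$ of order $l\ge m$ is at most
$$C_l(ts)^{-m}(1+1/s)^{l-m} \tag{3.5}$$
in absolute value. Indeed, if $s\ge1$, then $y$ and its derivatives are $O(1/(ts))$. If $s<1$, then $t\le3$ and $0<t-r\le s$. The factorization
$$y=\Bigl(1-\frac{t-r}{s}\Bigr)\frac{r+t-s}{2t}$$
then shows that derivatives of order $l$ are $O(s^{-l})$.

Put $G=-\partial_s\Theta$. Integration by parts gives
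$$H(t)=\int_{t-r}^{t+r}\Theta(t,s)D'(s)\,ds=\int_{t-r}^{t+r}G(t,s)D(s)\,ds.$$
At $s=t\pm r$ we have $y=0$ and $\partial_ty=-\partial_sy=\pm r/(ts)$. So $\partial_t^lG$ vanishes at both endpoints for $l<m-1$. Because $m$ is even, $\partial_t^{m-1}G=a(ts)^{-m}$ at both endpoints, with the same constant $a>0$. Therefore
$$H^{(m)}(t)=at^{-m}\{W(t+r)-W(t-r)\}+\int_{t-r}^{t+r}(\partial_t^mG)D\,ds.$$
Differentiating again, $t^mH^{(m+1)}(t)-a\{W'(t+r)-W'(t-r)\}$ equals
$$-\frac{am}{t}\{W(t+r)-W(t-r)\}+t^m\bigl[(\partial_t^mG)D\bigr]_{s=t-r}^{s=t+r}+t^m\int_{t-r}^{t+r}(\partial_t^{m+1}G)D\,ds.$$
By (3.5), each term is bounded by $C\{1+1/(t-r)\}\max_{[t-r,t+r]}|W|$. ∎

**Proof of Theorem 3.1.**

*Case 1.* $p=1$. Take $c_i=2^{(i-1)/M}$ and $L=\eta^{-1/M}$. As $l_1,\dots,l_M$ range over the integers, the vectors
$$\Bigl(L^{M-1}\sum_il_ic_i,\ l_2/L,\dots,l_M/L\Bigr)$$
form a lattice of determinant 1. For a nonzero vector of length at most 1, the sum $\sum l_ic_i$ is a nonzero algebraic integer whose conjugates are $O(L)$. Hence $|\sum l_ic_i|\ge bL^{1-M}$, and all nonzero lattice vectors have length at least $b$. By Minkowski's theorem on successive minima (Cassels (1957)), the covering radius is at most $C$.

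Thus on either side of $R$, within distance $CL^{1-M}$, there is a number $\sum l_ic_i$ with $\sum|l_i|\le C(L+R)$. A primitive $V$ of $\sigma$ satisfies $|V(x+2c_i)-V(x)|\le\eta$, and $V(x)+x$ is nondecreasing. Consequently
$$|V(x+2R)-V(x)|\le C(L+R)\eta+CL^{1-M}\le C\varepsilon(1+R).$$

*Case 2.* $p\not\equiv1\pmod4$. Here $m/2$ is not an integer. Take $\theta=1+1/q$ with $q$ a large integer.

Then $h_1$ and $h_2$ have no common positive zero. For if $x$ and $x'=\theta x$ both lie in $Z$, separation of the zeros gives $x\ge bq$. Substituting (2.2) in $qx'=(q+1)x$ shows that the distance from $m/2$ to the integers is at most
$$C\Bigl|\frac{q+1}{x}-\frac q{x'}\Bigr|+Cqx^{-3}\le C/q,$$
which is false for large $q$. Fix such a $q$.

The leading terms $S_i=\sin(c_i\rho-m\pi/2)$ are Laurent polynomials in $w=e^{i\rho/q}$. A common nonzero complex root would satisfy $w^{2q}=w^{2q+2}=e^{im\pi}$, forcing $e^{im\pi}=1$. So there is no such root, and there are Laurent polynomials $P_i$ with $P_1S_1+P_2S_2=1$.

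By (2.1), $T=1-P_1h_1-P_2h_2$ is a finite sum of exponentials $e^{i\tau\rho}$ times symbols of order $-1$. In particular $T\to0$ at infinity, so $h_1^2+h_2^2$ is bounded below on $\rho\ge1/4$. Put
$$Q_i=P_i(1+T+\dots+T^{p-1})+\frac{T^ph_i}{h_1^2+h_2^2}.$$
Then $Q_1h_1+Q_2h_2=1$, and so
$$\psi(\rho/\lambda)\hat\chi_R=\sum_i\bigl[(R/c_i)^m\psi(\rho/\lambda)h(R\rho)Q_i\bigr]\hat\chi_{c_i}.$$

Each bracket has $A$-norm at most $C(1+R)^{2m}\lambda^m$. For the first part of $Q_i$ this follows from Lemma 2.1, applied to boundedly many terms with $|\tau|\le R+C$. The second part of $Q_i$, cut off smoothly between $\rho=1/4$ and $\rho=1/2$, is $O(\rho^{-p})$ together with all its derivatives. It has finite $A$-norm by (2.4), and Lemma 2.1 applies to the remaining factor.

On the support of $\psi(\rho/\lambda)$, the function $\hat\Phi_\delta$ agrees with one of $A$-norm at most $C(1+\delta\lambda)^{-p}$. Also $\|\psi_0\hat\chi_R/\hat\chi_1\|_A\le CR^p$. Summing over $\lambda$ and using (3.4),
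$$|(\sigma*\Phi_\delta)(B(z,R))|\le C\eta\delta^{-m}(1+R)^p.$$
Take $\delta=\varepsilon=\eta^{1/(m+1)}$ and apply (3.3).

*Case 3.* $p=5,9,\dots$. Let $\theta$ satisfy (i) and (ii), and translate $z$ to 0. Put
$$s_0=\varepsilon^{1/(m+1)},\qquad\omega(s)=(1+s)^{m+1}e^{s_0s},\qquad Y=\sup_{s\ge s_0/2}|W(s)|/\omega(s).$$
The number $Y$ is finite because $\sigma$ has bounded density. We show that $Y\le C\varepsilon$.

Let $\delta_j=2^j\varepsilon$, and let $j^*$ be the largest $j$ with $\delta_j\le s_0^{1+2\kappa}$. For small $\eta_0$ we have $8\delta_{j^*}\le s_0\le1/2$. Fix a sign $\zeta=\pm1$ and a smooth density $\phi$ supported in $[0,1]$. Define $W_{-1}=W$ and
$$W_j(s)=\int W_{j-1}(s+\zeta\delta_ju)\phi(u)\,du,\qquad0\le j\le j^*.$$
Thus $W_j(s)$ is an average of $W$ over points within $2\delta_j$ of $s$. The $l$th derivative of the averaging density has $L^1$ norm at most $C_l\delta_j^{-l}$.

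Positivity gives $D'(s)\ge-pvs^{2m}$, that is, $W'(s)\ge-pvs^m-mW(s)/s$. Hence, for $j\ge-1$ and $s\ge3s_0/4$,
$$W_j'(s)\ge-Cs^m-CY\omega(s)/s_0. \tag{3.6}$$
Next average the identity of Lemma 3.2 and integrate the term in $H$ by parts $m+1$ times. Since $\eta\delta_j^{-m-1}=2^{-j(m+1)}$, we get, for $j\ge0$, $s\ge3s_0/4$ and $r\in\{1,\theta\}$,
$$|W_j'(s+2r)-W_j'(s)|\le C(1+s)^m2^{-j(m+1)}+C(1+1/s)Y\omega(s). \tag{3.7}$$

Inequality (3.6) is strongest for small $s$, and (3.7) carries it to other radii. Let $s\ge3s_0/4$ and $s_0\le x\le1/2$. Move from $s$ into $[x,2x)$ in three stages.

1. Use steps of length 2 to reach $[1,3)$. The errors in (3.7) sum to at most $C\omega(s)\{2^{-j(m+1)}+Y/s_0\}$, because of the exponential factor in $\omega$.
2. Repeatedly add $2\theta$ and return to $[1,3)$ by at most two steps of length 2. By (ii), at most $Cx^{-1-\kappa}$ repetitions reach $[2+x,2+2x)$. Each has error at most $C\{2^{-j(m+1)}+Y\}$.
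3. Subtract 2. The error is at most $C\{2^{-j(m+1)}+Y/s_0\}$.

Applying (3.6) at the final point gives
$$W_j'(s)\ge-C\omega(s)\{x^m+x^{-1-\kappa}2^{-j(m+1)}+s_0^{-1-\kappa}Y\}.$$
With $x=\max(s_0,2^{-j-1})$ this becomes
$$W_j'(s)\ge-C\omega(s)\{2^{-j(m-\kappa)}+s_0^m+s_0^{-1-\kappa}Y\}. \tag{3.8}$$
By (3.6), this also holds for $j=-1$.

Let $R\ge s_0$. By the mean value theorem and (3.8),
$$\zeta\{W_j(R)-W_{j+1}(R)\}\le C\delta_{j+1}\omega(R)\{2^{-j(m-\kappa)}+s_0^m+s_0^{-1-\kappa}Y\}.$$
Sum over $-1\le j<j^*$. Since $m-\kappa>1$ and $\delta_{j^*}\le s_0^{1+2\kappa}$,
$$\zeta W(R)\le|W_{j^*}(R)|+C\omega(R)(\varepsilon+s_0^\kappa Y).$$
We have $\eta=s_0^{(m+1)^2}$ and $\delta_{j^*}>s_0^{1+2\kappa}/2$. Also, for $m\ge2$,
$$(1+2\kappa)\beta=1.02\,(2.01m+1.51)<m(m+1).$$
Lemma 3.1 therefore gives $|W_{j^*}(R)|\le C\varepsilon\omega(R)$. Using both signs $\zeta$,
$$|W(R)|\le C\omega(R)(\varepsilon+s_0^\kappa Y),\qquad R\ge s_0. \tag{3.9}$$

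For $R\le s_0$, positivity gives
$$|D(R)|\le|D(s_0)|+vs_0^p. \tag{3.10}$$
This extends (3.9) to $R\ge s_0/2$. Thus $Y\le C\varepsilon+Cs_0^\kappa Y$, and $Y\le C\varepsilon$ when $\eta_0$ is small.

Finally $s_0R\le2$ whenever $R\le2\varepsilon^{-1/p}$. So (3.2) follows from the bound on $Y$ when $R\ge s_0$, and from (3.10) when $R<s_0$. ∎

## 4. Equivalence results for several bandwidths

**Proof of Theorem 1.1(a).** Take the multipliers of Theorem 3.1. Write $r=r(n)$ and $k=k(n)$, and put
$$\sigma=F^{-1}\Bigl\{\frac vk\sum_{i\le n}\delta_{X_i/r}-f(rx)\,dx\Bigr\},$$
where $\delta_x$ is unit mass at $x$. Then $\sigma+dx\ge0$. Moreover $F\sigma(B(z/r,c))/(vc^p)$ equals $\hat g(n,c,z)$ minus the mean of $f$ on $B(z,cr)$.

Put $C_1=\max(1,2^{p+1}v/F)$ and $\varepsilon=(C_1\eta)^\gamma$. Take $n$ so large that $f$ varies by at most $\eta$ over distances up to $r\max(2,\varepsilon^{-1/p})$. Then (1.3) gives (3.1) with $C_1\eta$ in place of $\eta$. By Theorem 3.1 there is $C_2\ge1$ such that
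$$|\hat g(n,c,z)-f(z)|\le C_2\varepsilon\quad\text{whenever }\varepsilon\le c^{-p}\le F+1.$$

Let $\eta$ be so small that $2C_2\varepsilon\le1$. Using (1.2) with $c^{-p}=f(z)+2C_2\varepsilon$ gives $g_n(z)<f(z)+2C_2\varepsilon$. If $f(z)\ge2C_2\varepsilon$, using it with $c^{-p}=f(z)-C_2\varepsilon$ gives $g_n(z)\ge f(z)-C_2\varepsilon$. Otherwise $g_n(z)\ge0>f(z)-2C_2\varepsilon$. Hence $E_n\le2C_2\varepsilon$. ∎

The lower bounds come from perturbing $f$ on the scale $r(n)$. For a bounded function $u$, let $\bar u_c=u*\chi_c/(vc^p)$ be its mean over balls of radius $c$. Since $f$ is continuous and vanishes at infinity, for each $R\ge F^{-1/p}$ there is a point $z_0$ with $f(z_0)=R^{-p}$.

**Lemma 4.1.** *Let $R$ and $z_0$ be as above. Let $u$ be continuous with $|u|\le1/2$, and suppose that $u$ vanishes at infinity or is a multiple of a nonconstant cosine. There are samples, one of each size $n$, such that for every $c>0$*
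$$\sup_z\Bigl|\hat g(n,c,z)-f(z)\Bigl\{1+\bar u_c\Bigl(\frac{z-z_0}{r(n)}\Bigr)\Bigr\}\Bigr|\to0. \tag{4.1}$$
*For any samples with this property, $g_n(z_0)$ converges, and*
$$\limsup\hat E_n(c)\le F\|\bar u_c\|_\infty,\qquad\lim|g_n(z_0)-f(z_0)|\ge\tfrac13R^{-p}|\bar u_R(0)|.$$

**Proof.** Normalize $f(x)\{1+u((x-z_0)/r)\}$ to a density $f^{(n)}$. The normalizing factor tends to 1, by dominated convergence or the Riemann–Lebesgue lemma.

Partition $R^p$ into cubes $I$ of side $rk^{-1/(2p)}$. Round each $n\int_If^{(n)}$ up or down so that the total is $n$, and place that many points in $I$. A ball of radius $cr$ meets $O(k^{1/2})$ cubes. The cubes meeting its boundary have total mass $O(k^{1-1/(2p)})$ under $nf^{(n)}$. The count in the ball is therefore its mass under $nf^{(n)}$ plus $o(k)$, uniformly in the center. This proves (4.1), and the bound on $\hat E_n(c)$ follows.

Define $R'$ by $\int_{B(0,R')}(1+u)=vR^p$. By (4.1), $c^p\hat g(n,c,z_0)$ tends to a strictly increasing function of $c$ which equals 1 at $R'$. So $g_n(z_0)\to(R')^{-p}$ by (1.2). Since $1/2\le1+u\le3/2$,
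$$(R')^p\le2R^p,\qquad R^p|\bar u_R(0)|\le\tfrac32|R^p-(R')^p|.$$
These give the last assertion. ∎

**Proof of Theorem 1.2.** Choose $R$ in $[F^{-1/p},F^{-1/p}+1]$ at distance at least $1/(2M)$ from every $c_i$. Define $u$ by
$$\hat u=b_0\psi(\rho/\lambda)\hat\chi_R,\qquad b_0=(2\|\psi\|_A)^{-1}.$$
Then $u$ is a real Schwartz function with $|u|\le1/2$. The Fourier transform of $u*\chi_c$ is
$$b_0a_0^2(Rc)^m\rho^{-p-1}\psi(\rho/\lambda)h(R\rho)h(c\rho).$$
By (2.1) this is a sum of four terms of the kind in Lemma 2.1, each with factor $(Rc)^m\lambda^{-p-1}$ and with $\tau=\pm R\pm c$. For $c=c_i$ we have $|\tau|\ge1/(2M)$ and $c^{m-p}\le c_0^{m-p}$. Hence
$$\|\bar u_{c_i}\|_\infty\le C\lambda^{-m-1}M^m.$$
On the other hand, for $\lambda\ge\lambda_0$,
$$\bar u_R(0)\ge b\int\psi(\rho/\lambda)\rho^{-2}h(R\rho)^2d\rho\ge b'/\lambda.$$
All constants here depend only on $p$, $F$ and $c_0$.

Take $\lambda=C'(M^m/\eta)^{1/(m+1)}$ with $C'$ large. For large $n$ the samples of Lemma 4.1 satisfy (1.3) and $E_n\ge b/\lambda$. This is the stated bound. ∎

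**Proof of Theorem 1.1(b).** For $p\ge2$ apply Theorem 1.2.

For $p=1$ put $Q=\eta^{-\gamma}$. Dirichlet's theorem gives an integer $1\le l\le Q$ such that every $lc_i/c_1$ is within $Q^{-1/(M-1)}$ of an integer. Put $\lambda=\pi l/c_1$ and $u(x)=b_0(l/Q)\cos\lambda x$, where $0<b_0\le1/2$. Then $\bar u_c=u\sin(\lambda c)/(\lambda c)$, so
$$\|\bar u_{c_i}\|_\infty\le Cb_0Q^{-M/(M-1)}=Cb_0\eta.$$
Choose $R$ in $[1/F,1/F+c_1]$ with $|\sin\lambda R|=1$. Then $|\bar u_R(0)|=b_0c_1/(\pi RQ)$. Apply Lemma 4.1 with $b_0$ a small constant. ∎

For a single multiplier $c$, take $x_0\in Z$, $0<b_0\le1/2$ and
$$u(x)=b_0\Omega(x_0|x|/c). \tag{4.2}$$
Then $\bar u_c\equiv0$, while $\bar u_R(0)\ne0$ whenever $x_0R/c\notin Z$. In every dimension, Lemma 4.1 gives samples with $\hat E_n(c)\to0$ and $\liminf E_n>0$. These samples need not be initial segments of one sequence.

## 5. Equivalence results for one bandwidth

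Now let $k(n)\sim An^\alpha$, so that $r(n)\sim A'n^{-a}$ with $a=(1-\alpha)/p>0$. The frequencies invisible to the bandwidth estimator drift as $n$ grows. The proof of Theorem 1.3 decides whether new observations can move a perturbation such as (4.2) fast enough to follow them.

**Proof of Theorem 1.3(a).** It suffices to prove the following statement about a fixed sequence of points.

*If $n_l\to\infty$ and $\hat E_{[tn_l]}(c)\to0$ for every rational $t$ in $[1,2]$, then $\hat E_{n_l}(c')\to0$ for every $c'>0$.*

Indeed, the theorem of Moore and Yackel stated at (1.3) then gives $E_{n_l}\to0$. This settles convergence with probability 1. Under convergence in probability, a diagonal argument extracts from any subsequence a further one along which the hypothesis holds with probability 1.

Suppose the statement fails. After passing to a subsequence, there are points $z_l$ such that $f(z_l)\to y$ and $|\hat g(n_l,c',z_l)-y|$ is bounded away from 0. For rational $t$ in $[1,2]$ put
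$$\nu_{l,t}=\frac v{k(n_l)}\sum_{i\le tn_l}\delta_{(X_i-z_l)/r(n_l)},\qquad s_t=ct^{-a}.$$
The radii $cr([tn_l])/r(n_l)$ tend to $s_t$. By hypothesis, the $\nu_{l,t}$-mass of the ball with that radius and any fixed center tends to $tyvs_t^p$. So along a further subsequence $\nu_{l,t}\to\nu_t$ vaguely for all rational $t$. For almost every center the sphere of radius $s_t$ is $\nu_t$-null, whence
$$\nu_t*\chi_{s_t}=tyvs_t^p\quad\text{almost everywhere}. \tag{5.1}$$
In particular $\nu_t$ has uniformly bounded mass on unit balls. Put $\sigma_t=\nu_t-ty\,dx$. It is enough to show that $\sigma_1=0$, since this implies $\hat g(n_l,c',z_l)\to y$.

Because the samples are nested, $\nu_t-\nu_1$ is a positive measure. By (5.1),
$$(\nu_t-\nu_1)*\chi_{s_t}*\chi_{s_1}=(t-1)yv^2s_t^ps_1^p.$$
The function $\chi_{s_t}*\chi_{s_1}$ is bounded below on $B(0,s_2)$. Hence $\nu_t-\nu_1$ gives mass at most $C(t-1)$ to each unit ball. For every Schwartz function $\varphi$ it follows that
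$$\|\varphi*\sigma_t-\varphi*\sigma_1\|_\infty\le C_\varphi(t-1). \tag{5.2}$$

By (5.1), $\hat\sigma_t$ is supported on the spheres $s_t\rho\in Z$. Fix $x_0\in Z$ and put $\lambda_t=x_0/s_t$. Let $\hat\varphi$ be smooth, supported in a thin annulus about $\rho=\lambda_1$, and equal to 1 near that sphere. For $t$ near 1, the function $(\lambda_t^2-\rho^2)\hat\varphi/\hat\chi_{s_t}$ is smooth and compactly supported, because the zero is simple. Therefore $w_t=\varphi*\sigma_t$ solves
$$\Delta w_t+\lambda_t^2w_t=0.$$

The mean of $w_t$ over the sphere of radius $s$ about $x$ is thus $w_t(x)\Omega(\lambda_ts)$. Applying (5.2) on this sphere and at its center,
$$|w_1(x)|\,|\Omega(\lambda_1s)-\Omega(\lambda_ts)|\le C(t-1).$$
Choose $s$ within $2\pi/\lambda_1$ of $\pi/(\lambda_t-\lambda_1)$ so that $\cos(\lambda_1s-m\pi/2)=1$. Then $\lambda_ts=\lambda_1s+\pi+O(t-1)$. For $t$ near 1, (2.3) gives
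$$\Omega(\lambda_1s)-\Omega(\lambda_ts)\ge b(t-1)^m.$$
Consequently $|w_1(x)|\le C(t-1)^{1-m}$. Since $m<1$ when $p\le2$, letting $t\downarrow1$ gives $w_1=0$. So $\hat\sigma_1$ vanishes near each of the spheres that support it, and $\sigma_1=0$. ∎

**Proof of Theorem 1.3(b).** Choose $x_0\in Z$, a radius $R\ge F^{-1/p}$ with $x_0R/c\notin Z$, and $z_0$ with $f(z_0)=R^{-p}$. With $u$ as in (4.2), put
$$U_t(x)=t\,u\bigl(t^a(x-z_0)/A'\bigr),\qquad u_n=U_n-U_{n-1}.$$
The derivative of $U_t(x)$ in $t$ has the form $b_0\{\Omega(s)+as\Omega'(s)\}$. Since $m\ge1$, the function $s\Omega'(s)$ is bounded by (2.3). Thus $|u_n|\le1/4$ for all $n$ if $b_0$ is small.

Let $\zeta=\pm1$ with equal probabilities. Given $\zeta$, let the $X_n$ be independent with densities
$$f\Bigl\{1+\zeta\Bigl(u_n-\int fu_n\Bigr)\Bigr\}.$$
Each $X_n$ has unconditional density $f$. The average of the first $n$ conditional densities telescopes to $f\{1+\zeta U_n/n-\zeta\int fU_n/n\}$. Here $\int fU_n/n\to0$ by dominated convergence. Also $U_n(x)/n-u((x-z_0)/r(n))\to0$ uniformly, again because $s\Omega'(s)$ is bounded. So the conditional expectations of the bandwidth estimators satisfy (4.1) with $\zeta u$ in place of $u$.

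It remains to control fluctuations, conditionally on $\zeta$. Fix $\delta>0$ and partition $R^p$ into cubes $I$ of side $\delta r(n)$. Let $N_I$ be the count in $I$ and $\mu_I$ its mean. Then $\mu_I\le Ck$ and $\sum_I\mu_I=n$. Rosenthal's inequality gives
$$E(N_I-\mu_I)^{2l}\le C_l(\mu_I+\mu_I^l)\le C_l'\mu_Ik^{l-1}.$$
Hence, for each $\tau>0$,
$$P\Bigl\{\sup_I|N_I-\mu_I|>\tau k\Bigr\}\le Cnk^{-l-1},$$
which is summable in $n$ for large $l$.

A ball of radius $c'r(n)$ lies between two unions of boundedly many cubes, whose mean counts differ by $O(\delta k)$. Apply the Borel–Cantelli lemma and let $\delta\downarrow0$ along a sequence. With probability 1, (4.1) holds with $\zeta u$ in place of $u$ for every multiplier. Since $\bar u_c\equiv0$ and $\bar u_R(0)\ne0$, Lemma 4.1 completes the proof. ∎
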